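\documentclass[oneside,11pt]{article}
\usepackage{amsmath,amssymb,times}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\Prob}{\mathbf{Pr}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\Remark}{\noindent\textbf{Remark:}\quad}
\newcommand{\Proof}[1]{\medskip\noindent\textbf{Proof of #1:}\quad}
\newcommand{\done}{\hfill$\Box$\medskip}

\begin{document}

\title{Compressed Sensing from the Marginals of\\ Very Sparse Gaussian Random Projections}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent We ask whether a $K$-sparse signal of length $N$ can be recovered after the measurements have been sorted and the design weights of every coordinate have been sorted \emph{separately}. The decoder then does not know which coordinate entered which measurement. We show that the tie estimator of Li and Zhang can be adapted to this setting. Without noise, it needs no additional measurements. With noise of level $\sigma$, one scan of the coordinates and $O(K\log N)$ very sparse Gaussian measurements find every entry above $C\sigma K\log N$, with error $O(\sigma)$ and no false positives.\\

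\noindent We prove two converse results. First, on signals with equal nonzero entries, the procedure uses total energy $O((K\log N)^3)$. Every design with polynomially many shuffled measurements needs energy $\Omega((K\log (N/K))^3)$, even when the decoder knows the whole matrix. Second, sparsity of the design is necessary. When $N$ is polynomial in $K$, a Gaussian design of density $\gamma\geq 1/K$ permits recovery with polynomially many measurements and polynomial signal-to-noise ratio if and only if $\gamma=O(K^{-1}\log K)$. In particular, the dense Gaussian design fails for every decoder.
\end{abstract}

\section{Introduction}

In \emph{compressed sensing}~\cite{Donoho,CRT}, a row vector $\mathbf{x}\in\mathbb{R}^{N}$ with at most $K$ nonzero entries is to be estimated from $\mathbf{y}=\mathbf{xS}+\mathbf{n}$, where $\mathbf{S}$ is an $N\times M$ design matrix and $\mathbf{n}$ is noise. Li and Zhang~\cite{LZ} chose $\mathbf{S}$ to be a Gaussian matrix with most entries set to zero. When two measurements contain the same nonzero coordinate and no other, dividing each by its design weight gives the same number twice. Their \emph{tie estimator} outputs this number.

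To see a tie, one needs two measured values and two weights. This suggests asking how much of the design the decoder has to know. We show that the \emph{values} of each coordinate's weights are enough, with no record of where they were used. We also show that, at polynomial precision, only very sparse Gaussian designs have this property.

\subsection{Marginals of Sparse Projections}

As in~\cite{LZ}, the measurements are
\begin{align}\label{eqn_model}
y_j=\sum_{i=1}^N x_is_{ij}r_{ij}+n_j,\qquad j=1,\dots,M,
\end{align}
where $s_{ij}\sim N(0,1)$, $r_{ij}\sim\mathrm{Bernoulli}(\gamma)$ and $n_j\sim N(0,\sigma^2)$ are all independent. We call $\mathbf{r}=(r_{ij})$ the mask. The signal does not depend on the design.

Picture a data table with one row per measurement, one column per coordinate, and a last column for $\mathbf{y}$. Our decoder receives only the \emph{marginals} of this table, that is, the multisets
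\begin{align}\notag
\cY=\{y_1,\dots,y_M\},\qquad \cC_i=\{s_{i1}r_{i1},\dots,s_{iM}r_{iM}\},\quad i=1,\dots,N.
\end{align}
In other words, each of the $N+1$ columns has been shuffled by its own unknown permutation. For example, source $i$ might transmit $x_i$ several times, with known gains, in time slots that it chooses privately.

We assume $K\geq2$. Logarithms are natural unless a base is shown, and $C$ denotes an absolute constant that may change between occurrences. For lower bounds we use the set $\cX_a$ of signals with $K$ entries equal to $a>0$ and all other entries zero.

\subsection{Recovery without Correspondence}

The closest earlier work is on \emph{unlabeled sensing}, or \emph{shuffled regression}~\cite{Emiya,UHV,PWC}. There the matrix $\mathbf{S}$ is known and only $\mathbf{y}$ is shuffled. Hsu, Shi and Sun~\cite{HSS} solve the noiseless Gaussian problem by lattice reduction when $M>N$. Lufkin, Wu and Xu~\cite{LWX} find the noise thresholds for recovering the permutation, and point out the lack of a polynomial-time algorithm for noisy data in growing dimension.

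For sparse signals and a dense Gaussian design, Zhang and Li~\cite{ZL} show that exhaustive search succeeds with $O(K\log N)$ measurements at a signal-to-noise ratio polynomial in $M$. Their efficient estimator requires that only $O(M/\log M)$ measurements be displaced. Gong, Wu and Xu~\cite{GWX} find the order of the noise threshold for \emph{detecting} a shuffled sparse regression when $M$ is exponential in $K\log N$.

Our decoder uses less information than any of these. It therefore also gives a polynomial-time, noise-tolerant method for fully shuffled compressed sensing with $O(K\log N)$ measurements, by using the design (\ref{eqn_model}) in place of the dense one. We are not aware of earlier work on sparse recovery from marginals.

\subsection{The Unlabeled Tie Estimator}

Suppose first that $\sigma=0$. For coordinate $i$, divide \emph{every} nonzero $y\in\cY$ by \emph{every} nonzero $w\in\cC_i$. If two of these ratios agree and come from different weights, output their common value. Otherwise output zero. Apart from taking all pairs, this is the rule of~\cite{LZ}. The use of coincidences as certificates goes back to verification decoding~\cite{LM,SBB}.

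\subsection{The Approximate Tie Estimator}

With noise, some ratios will be close by accident, so we ask for a tie of higher multiplicity. Let $\gamma<1$. Fix an amplitude $a>0$ and a slack parameter $0<\beta\leq1/5$, and put
\begin{align}\label{eqn_par}
\kappa=(1-\gamma)^{1-K},\qquad p=\gamma/\kappa,\qquad \epsilon=\sigma/\sqrt\beta,\qquad t=(1-\beta)^3pM.
\end{align}
For $\gamma=1/K$ we have $\kappa\leq e$ and $p\geq 1/(eK)$. Call a weight $w$ \emph{usable} if $\beta\leq|w|\leq1/\beta$, and define
\begin{align}\notag
T_i(v)=\#\left\{\text{usable }w\in\cC_i:\ |y-vw|\leq\epsilon\text{ for some }y\in\cY\right\}.
\end{align}
The estimate $\hat x_i$ is any $v$ with $|v|\geq a$ and $T_i(v)\geq t$. If there is no such $v$, then $\hat x_i=0$. The test resembles a query to a Bloom filter~\cite{Bloom}.

For each weight, the values of $v$ that it supports form a union of $M$ intervals. Sorting the endpoints for coordinate $i$ therefore gives $\hat x_i$. The whole scan takes expected time $O(N\gamma M^2\log M)$, which is $O(NK\log^3N)$ when $\gamma=1/K$ and $M=O(K\log N)$.

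\subsection{Summary of Results}

\begin{itemize}
\item Without noise, passing to marginals costs the tie estimator nothing (Theorem~\ref{thm_exact}).
\item With noise and $\gamma=1/K$, about $eK\log N/\log B+O(K\log M)$ measurements suffice, where $B\geq e$ is of order $a/(M\sigma)$ (Theorem~\ref{thm_noise}).
\item For an arbitrary design, shuffling $\mathbf{y}$ raises the necessary energy to the cube of the entropy of the signal (Theorem~\ref{thm_cube}). Our estimator attains this order when $N\geq K^{1+c}$ for a fixed $c>0$.
\item If $\gamma K$ exceeds a constant times $\log\left(4M(1+Ka^2/\sigma^2)\right)$, no decoder recovers the signal from the marginals (Theorem~\ref{thm_dense}). Corollary~\ref{cor_iff} shows that the resulting density threshold has the right order.
\end{itemize}

\section{Analysis of the Unlabeled Tie Estimator}

Call row $j$ \emph{clean for $i$} if $r_{ij}=1$ and $r_{i'j}=0$ for every $i'\neq i$ with $x_{i'}\neq0$.

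\begin{theorem}\label{thm_exact}
Let $\sigma=0$ and fix $\mathbf{x}$. Almost surely, coordinate $i$ has an unlabeled tie if and only if $x_i\neq0$ and at least two rows are clean for $i$. The tied value is then $x_i$. In particular, for $\gamma=1/K$ and $\delta\leq0.05$,
\begin{align}\notag
M\geq1.551\,eK\log(K/\delta)
\end{align}
measurements give exact recovery from the marginals with probability at least $1-\delta$.
\end{theorem}

\Proof{Theorem~\ref{thm_exact}} Condition on the mask. A tie is an equation $y_ks_{ij'}=y_{k'}s_{ij}$ with $j\neq j'$, $r_{ij}=r_{ij'}=1$ and $y_k,y_{k'}\neq0$. There are finitely many such polynomial equations in the Gaussian variables. Almost surely, each holds only if it holds identically.

In an identity, $s_{ij}$ must divide the nonzero linear form $y_k$. This forces $k=j$ and $y_j=x_is_{ij}$, so $x_i\neq0$ and row $j$ is clean. The same applies to $j'$. Conversely, two clean rows give a tie when $x_i\ne0$.

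The proof of \cite[Theorem 2]{LZ} shows that, with the stated $M$, all nonzero coordinates have two clean rows with probability at least $1-\delta$. \done

\section{Analysis of the Tie Estimator with Measurement Noise}

\subsection{The False Positive Probability}

\begin{lemma}\label{lem_fp}
Suppose $t>2$ and $a,\Delta\geq2\epsilon/\beta$. Put $q=4\epsilon\beta^{-2}(M/a+1/\Delta)$. Let $u=\lceil t-2\rceil$ if $x_i=0$, and $u=\lceil(t-2)/3\rceil$ otherwise. Then
\begin{align}\notag
\Prob\left(T_i(v)\geq t\text{ for some $v$ with }|v|\geq a,\ |v-x_i|\geq\Delta\right)\leq M^2\left(\frac{e\gamma Mq}{u}\right)^u.
\end{align}
\end{lemma}

\Remark The bound covers all real $v$ at once, so we need no upper bound on the entries of $\mathbf{x}$.

\Proof{Lemma~\ref{lem_fp}} Suppose such a $v$ exists. Choose a row $j_0$ whose weight is counted in $T_i(v)$, and a measurement $y_{k_0}$ that it matches. The ratio $v_0=y_{k_0}/s_{ij_0}$ satisfies $|v-v_0|\leq\epsilon/\beta$. Hence
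\begin{align}\label{eqn_anchor}
|v_0|\geq a/2,\qquad |v_0-x_i|\geq\Delta/2.
\end{align}
Put $\epsilon'=2\epsilon/\beta^2$. At least $t-2$ rows $j\notin\{j_0,k_0\}$ have a target $k(j)$ with
\begin{align}\label{eqn_hit}
r_{ij}=1,\qquad |y_{k(j)}-v_0s_{ij}|\leq\epsilon+\epsilon/\beta^2\leq\epsilon'.
\end{align}

We take a union bound over the $M^2$ pairs $(j_0,k_0)$. The standard normal density is below $0.4$. So, given $v_0$ satisfying (\ref{eqn_anchor}) and any fixed $z$, we have $\Prob(|z-v_0s_{ij}|\leq\epsilon')\leq2\epsilon'/a$.

If $x_i=0$, column $i$ is independent of $\mathbf{y}$. Condition on $\mathbf{y}$ and $s_{ij_0}$. For a fixed set $J$ of $u$ other rows, the probability that all of them satisfy (\ref{eqn_hit}) is at most $(\gamma q)^u$.

If $x_i\neq0$, form a graph on the rows satisfying (\ref{eqn_hit}) by joining $j$ to $k(j)$ whenever $k(j)$ is another such row. Every subgraph has at most as many edges as vertices, so the graph is 3-colorable. Thus there is a set $J$ of $u$ rows in which every $j$ has $k(j)=j$ or $k(j)\notin J$.

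Fix $J$ and condition on all rows outside it, including their noise. This fixes $v_0$ and leaves the rows in $J$ independent. Given $r_{ij}=1$, the targets outside $J$ contribute probability at most $2M\epsilon'/a$. The target $j$ contributes at most $2\epsilon'/\Delta$, because $y_j-v_0s_{ij}$ is $(x_i-v_0)s_{ij}$ plus an independent variable. Again the probability for $J$ is at most $(\gamma q)^u$.

In both cases there are at most $(eM/u)^u$ choices of $J$. \done

\subsection{The False Negative Probability}

\begin{lemma}\label{lem_fn}
If $|x_i|\geq a$, then $\Prob(\hat x_i=0)\leq\exp(-\beta^2pM/4)$.
\end{lemma}

\Proof{Lemma~\ref{lem_fn}} A row is clean for $i$ with probability at least $p$. Its weight is usable with probability at least $1-0.8\beta-\beta^2\geq1-\beta$. By Markov's inequality, $|n_j|\leq\epsilon$ with probability at least $1-\beta$. These events are independent, and a row with all three properties is counted in $T_i(x_i)$. So $T_i(x_i)$ dominates a binomial variable with mean $\mu=(1-\beta)^2pM\geq pM/2$. Since $t=(1-\beta)\mu$, the Chernoff bound gives the claim. \done

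\subsection{The Complexity Bound}

\begin{theorem}\label{thm_noise}
Fix a $K$-sparse $\mathbf{x}$, $\sigma>0$ and $0<\delta<1$. Put $C_\beta=500\beta^{-5/2}$, and suppose
\begin{align}\label{eqn_cond}
B:=\frac{a}{C_\beta\kappa M\sigma}\geq e,\qquad\quad
pM\geq\frac{\log N}{(1-\beta)^3\log B}+C_\beta\log\frac{2M}{\delta}.
\end{align}
With probability at least $1-\delta$, the following hold for all $i$:
\begin{enumerate}
\item[(i)] $\hat x_i=0$ if $x_i=0$;
\item[(ii)] $\hat x_i\neq0$ if $|x_i|\geq a$;
\item[(iii)] $|\hat x_i-x_i|\leq C_\beta\kappa\sigma$ if $\hat x_i\neq0$.
\end{enumerate}
\end{theorem}

\Remark Taking $\gamma=1/K$ and $\beta=1/5$, we can meet (\ref{eqn_cond}) with
\begin{align}\label{eqn_point}
M=O\left(K\log(N/\delta)\right),\qquad a/\sigma=O\left(K\log(N/\delta)\right).
\end{align}
As $\sigma\to0$, the dependence on $N$ disappears, in agreement with Theorem~\ref{thm_exact}. The proof uses only the independence of the noise variables and the bound $En_j^2\leq\sigma^2$. The constants have not been optimized.

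\Proof{Theorem~\ref{thm_noise}} Since $Kp\leq1\leq pM$, we have $K\leq M$. Lemma~\ref{lem_fn} and (\ref{eqn_cond}) show that (ii) fails with probability at most $\delta/3$.

We have $t\geq0.512\,pM$ and $pM\geq24$. Thus $u\geq pM/7$ in both cases of Lemma~\ref{lem_fp}, and $e\gamma Mq/u\leq20\kappa q$.

For $x_i=0$, take $\Delta=a$. Then $20\kappa q\leq160\beta^{-5/2}\kappa M\sigma/a\leq1/B$. Also, (\ref{eqn_cond}) gives
\begin{align}\notag
u\geq t-2\geq\frac{\log N}{\log B}+\log\frac{3M^2}{\delta}.
\end{align}
So (i) fails with probability at most $NM^2B^{-u}\leq\delta/3$.

For $x_i\neq0$, take $\Delta=C_\beta\kappa\sigma\leq a/M$. Then $20\kappa q\leq160/500<1/e$. So (iii) fails at some nonzero coordinate with probability at most $KM^2e^{-pM/7}\leq\delta/3$. \done

\section{Analysis of Arbitrary Designs}

In this section the decoder is given the entire design matrix, and only $\mathbf{y}$ is shuffled. Define the total \emph{energy} by $\cE=E\|\mathbf{xS}\|_2^2/\sigma^2$.

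\begin{theorem}\label{thm_cube}
Let $\mathbf{x}$ be uniform on a finite set $\cX$. Let $\mathbf{S}$ be any random or fixed $N\times M$ matrix independent of $\mathbf{x}$, and let the noise be independent $N(0,\sigma^2)$. If a decoder identifies $\mathbf{x}$ from $(\mathbf{S},\cY)$ with probability at least $1-\delta$, then
\begin{align}\label{eqn_cube}
(1-\delta)\log|\cX|&\leq C\,\cE^{1/3}+C\log^2(2M),\\\label{eqn_trade}
(1-\delta)\log|\cX|&\leq M\log\left(1+\sqrt{\cE/M^3}\right)+CM.
\end{align}
\end{theorem}

\Remark Take $\cX=\cX_a$, fix $\delta$, and suppose $\log^2M=o(K\log(N/K))$. Then (\ref{eqn_cube}) requires $\cE=\Omega\left((K\log(N/K))^3\right)$. The design (\ref{eqn_model}) with $\gamma=1/K$ has $\cE=Ma^2/\sigma^2$, which is $O\left((K\log N)^3\right)$ at (\ref{eqn_point}). For $N\geq K^{1+c}$, these orders agree. With ordered measurements, energy $O(K\log N)$ is enough~\cite{Wainwright}.

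For our design, $\sqrt{\cE/M^3}=C_\beta\kappa B$. Suppose $B\to\infty$ and $\log N/\log B\gg\log M$, and let $\beta,\delta\to0$ slowly. Theorem~\ref{thm_noise} then needs $(e+o(1))K\log N/\log B$ measurements. By (\ref{eqn_trade}), any design with the same value of $\cE/M^3$ needs $(1-o(1))K\log N/\log B$.

Counting histograms is a familiar way to bound the capacity of a shuffling channel~\cite{HSRT}, and the exponent $1/3$ is that of partitions into squares~\cite{HR}. To use these ideas, we first factor the Gaussian channel exactly through a discrete label.

\Proof{Theorem~\ref{thm_cube}} Scale so that $\sigma=1$. For a measurement $y\sim N(z,1)$, write $b=\lfloor z\rfloor$, $\theta=z-b$ and $y'=y-b$. Draw a Poisson variable $k$ with mean $\theta y'$ if $y'\geq0$, and with mean $(1-\theta)|y'|$ if $y'<0$. With $\phi$ the standard normal density, the joint density of $(y',k)$ is
\begin{align}\notag
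\phi(y')\,y'^k\cdot\frac{e^{-\theta^2/2}\theta^k}{k!}\quad(y'\geq0),\qquad\quad
\phi(y')\,e^{y'}|y'|^k\cdot\frac{e^{-\theta^2/2}(1-\theta)^k}{k!}\quad(y'<0).
\end{align}
Both expressions factor. Hence, given the \emph{label} $(b,\operatorname{sign}y',k)$, the law of $y$ does not depend on $z$. Also $E(e^k\mid z)\leq E(e^{2|y'|}\mid z)\leq C$.

Label the $M$ measurements independently in this way. Given the multiset of labels, $\cY$ is independent of $(\mathbf{x},\mathbf{S})$. So $I(\mathbf{x};\cY\mid\mathbf{S})$ is at most the entropy $H$ of that multiset. Fano's inequality gives $(1-\delta)\log|\cX|\leq H+\log2$.

A nonnegative integer variable with mean $\mu$ has entropy at most
\begin{align}\label{eqn_g}
g(\mu)=\log(1+\mu)+\mu\log(1+1/\mu)=\inf_{\omega>0}\left\{\omega\mu-\log(1-e^{-\omega})\right\}.
\end{align}
Thus $H$ is at most the sum, over all labels, of $g$ at the expected multiplicity of the label. The function $g$ is increasing, and it is bounded by each of $2\sqrt\mu$, $C\mu^{1/4}$ and $1+\log(1+\mu)$.

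Let $\mu_b$ be the expected number of measurements with $\lfloor z\rfloor=b$. The label $(b,\pm,k)$ has expected multiplicity at most $C\mu_be^{-k}$. The labels with $b\in\{-1,0\}$ therefore contribute at most $C\log^2(2M)$. Every other $b$ contributes at most $C\min\{\mu_b^{1/4},\mu_b^{1/2}\}$, and these $b$ satisfy $\sum b^2\mu_b\leq4\cE$. Put $L=(1+\cE)^{1/3}$. Summing over these $b$, H\"older's inequality gives
\begin{align}\notag
\sum_{|b|\leq L}\mu_b^{1/4}&\leq(4\cE)^{1/4}\Big(\sum_{1\leq|b|\leq L}|b|^{-2/3}\Big)^{3/4}\leq CL,\\\notag
\sum_{|b|>L}\mu_b^{1/2}&\leq(4\cE)^{1/2}\Big(\sum_{|b|>L}b^{-2}\Big)^{1/2}\leq CL.
\end{align}
This proves (\ref{eqn_cube}).

For (\ref{eqn_trade}), put $R=\sqrt{\cE/M}$ and $\alpha=1+\log(1+R/M)$. For the label $(b,\pm,k)$, use $\omega=\alpha+|b|/(1+R)+k$ in (\ref{eqn_g}). The average of $E|b|$ over the measurements is at most $1+R$, so the terms $\omega\mu$ sum to at most $M(\alpha+C)$. The other terms sum to at most $2\sum e^{-\omega}\leq C(1+R)e^{-\alpha}\leq CM$. \done

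\section{Analysis of Denser Gaussian Designs}

We return to the marginals of (\ref{eqn_model}), now with any $0<\gamma\leq1$ and $\sigma>0$. When $\gamma K$ is much larger than $\log M$, clean rows disappear and the tie estimator fails. The next theorem shows that all other decoders fail too, unless the noise is extremely small.

\begin{theorem}\label{thm_dense}
Let $N\geq2K$, let $\mathbf{x}$ be uniform on $\cX_a$, and put
\begin{align}\notag
\ell=\left\lceil\log_2\left(4M\left(1+Ka^2/\sigma^2\right)\right)\right\rceil.
\end{align}
There is an absolute constant $C_0$ such that, if $\gamma K\geq C_0\ell$, then
\begin{align}\label{eqn_info}
I(\mathbf{x};\cY,\cC_1,\dots,\cC_N)\leq\frac{1100\,\ell}{\gamma}+\log K\leq\frac K{10}.
\end{align}
In that case no decoder identifies $\mathbf{x}$ from the marginals with probability above $1/5$.
\end{theorem}

\begin{corollary}\label{cor_iff}
Let $K\to\infty$, with $2K\leq N\leq K^{O(1)}$ and $\gamma\geq1/K$. A uniform signal in $\cX_a$ can be recovered from the marginals with probability at least $1/2$, for some $M$ and $a/\sigma$ bounded by a polynomial in $K$, if and only if $\gamma=O(K^{-1}\log K)$. When recovery is possible, it is possible in polynomial time.
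\end{corollary}

\Remark For the dense design, recovery requires $M(1+Ka^2/\sigma^2)\geq e^{\Omega(K)}$. If the same matrix is known and only $\mathbf{y}$ is shuffled, polynomial resources suffice~\cite{ZL}. Some condition on the noise is unavoidable: when $\sigma=0$, the single number $\sum_jy_j$ and the column sums determine $\mathbf{x}\in\cX_a$ almost surely.

Bai and Hsing~\cite{BH} and Jiao, Wu and Xu~\cite{JWX} bound the dependence between two shuffled samples by a second moment over one random permutation. Here there are $K$ permutations, and the second moment becomes the expected inverse determinant of a random directed graph. We control it by combining a count of short closed walks with a penalty for large singular values.

\Proof{Corollary~\ref{cor_iff}} Polynomial resources give $\ell=O(\log K)$, so necessity follows from Theorem~\ref{thm_dense}. Conversely, if $\gamma K=O(\log K)$, then $\kappa\leq e^{2\gamma K}$ is polynomial in $K$. Apply Theorem~\ref{thm_noise} with $\beta=1/5$, $\delta=1/2$, $M=\lceil K^2\kappa\rceil$ and $B=e$. Since $pM\geq K$, condition (\ref{eqn_cond}) holds for large $K$. \done

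The rest of this section proves Theorem~\ref{thm_dense}. We scale so that $a=1$, and take $C_0$ sufficiently large.

\subsection{Separating the Mask from the Weights}

The signal is independent of the $\cC_i$, and the law of $\mathbf{y}$ is the same for every signal in $\cX_a$. Hence the left side of (\ref{eqn_info}) is at most
\begin{align}\notag
I(\mathbf{x};\mathbf{y}\mid\cC_1,\dots,\cC_N)\leq I(\mathbf{x},\cC_1,\dots,\cC_N;\mathbf{y})=I(\cC_1,\dots,\cC_N;\mathbf{y}\mid\mathbf{x}).
\end{align}
We may therefore fix the support to be $\{1,\dots,K\}$ and bound $I(\mathbf{y};\cC)$, where $\cC=(\cC_1,\dots,\cC_K)$.

Put $d_i=\sum_jr_{ij}$ and $D_j=\sum_{i\leq K}r_{ij}$, and write $d=(d_i)_{i\leq K}$ and $D=(D_j)_{j\leq M}$. Given the mask, the $y_j$ are independent $N(0,D_j+\sigma^2)$. Also, $d$ is a function of $\cC$, and given $d$ the mask is independent of $\cC$. Thus
\begin{align}\label{eqn_split}
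I(\mathbf{y};\cC)=I(\mathbf{y};d)+I(\mathbf{y};\cC\mid d)\leq I(D;d)+I(\mathbf{y};\cC\mid\mathbf{r}).
\end{align}
We will twice use the bound $I\leq\log(1+\chi^2)$, where $\chi^2$ is the divergence of the joint law from the product of its marginal laws. It follows from Jensen's inequality.

\begin{lemma}\label{lem_mask}
$I(D;d)\leq\log(M+1)+\log K$.
\end{lemma}

\Proof{Lemma~\ref{lem_mask}} The case $\gamma=1$ is trivial. Otherwise let $D^{(m)}_j=\sum_{i\leq m}r_{ij}$. Apply the chain rule, and in the $m$th term reveal the mask of all columns after $m$. These columns are independent of the first $m$, so
\begin{align}\notag
I(D;d)=\sum_{m=1}^KI(D;d_m\mid d_{m+1},\dots,d_K)\leq\sum_{m=1}^KI(D^{(m)};d_m).
\end{align}
The first term is at most $\log(M+1)$.

For $m\geq2$, put $\xi_j=(r_{mj}-\gamma)/\sqrt{\gamma(1-\gamma)}$. The normalized elementary symmetric polynomials $\psi_0,\dots,\psi_M$ in the $\xi_j$ form an orthonormal basis for the functions of $d_m$. The rows are independent given $D^{(m)}$, and the variables $E(\xi_j\mid D^{(m)})$ are independent and centered, with variance $1/m$. By Parseval's identity,
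\begin{align}\notag
1+\chi^2=\sum_{k=0}^ME\left[E(\psi_k\mid D^{(m)})^2\right]=\sum_{k=0}^Mm^{-k}\leq\frac m{m-1}.
\end{align}
The logarithms of these bounds sum to $\log K$. \done

\subsection{The Second Moment}

Put $D_0=\gamma K/2$. Until the last step of the proof, fix a mask with $D_j\geq D_0$ for every $j$, and discard the columns with $d_i=0$. Write $I_{\mathbf{r}}$ for the mutual information between $\mathbf{y}$ and $\cC$ under this mask. From now on, $D$ denotes the diagonal matrix with entries $D_j$.

Let $R_i=\{j:r_{ij}=1\}$, and let $\pi_i$ be independent uniform permutations of the sets $R_i$. Let $P_i$ be the $M\times M$ matrix with ones at the positions $(j,\pi_i(j))$, $j\in R_i$. Define
\begin{align}\notag
A=D^{-1/2}\Big(\sum_iP_i\Big)D^{-1/2}.
\end{align}
Row $j$ and column $j$ of $\sum_iP_i$ both sum to $D_j$, so the singular values $\nu_1,\dots,\nu_M$ of $A$ are at most $1$. Put
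\begin{align}\notag
G=\sum_{m=1}^{\ell}\frac{\tr A^m}{m},\qquad f=\Big(\sum_k(\nu_k-1/4)_+^2\Big)^{1/2},\qquad\Phi=G+16\,\ell f^2.
\end{align}
At most $16f^2$ singular values exceed $1/2$.

\begin{lemma}\label{lem_det}
$I_{\mathbf{r}}\leq\ell+\log Ee^{\Phi}$.
\end{lemma}

\Proof{Lemma~\ref{lem_det}} Let $w$ be the standard Gaussian column vector of the weights $s_{ij}$ with $i\leq K$ and $j\in R_i$. Normalize the measurements to $z_j=y_j/\sqrt{D_j+\sigma^2}$. Then $z\sim N(0,I)$, and $z=Uw+\zeta$. Here $U$ has the entry $(D_j+\sigma^2)^{-1/2}$ at position $(j,(i,j))$ and zeros elsewhere, and $\zeta$ is an independent nondegenerate Gaussian vector.

Let $(\Pi w)_{(i,j)}=w_{(i,\pi_i(j))}$. Given $\cC$, the vector $w$ is uniform on its orbit under these permutations. Write $\varphi$ for densities. Since the law of $w$ is invariant under $\Pi$,
\begin{align}\notag
1+\chi^2=E_\Pi\iint\frac{\varphi(w)\,\varphi(z\mid w)\,\varphi(z\mid\Pi w)}{\varphi(z)}\,dw\,dz
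=E_\Pi\iint\varphi(w\mid z)\,\varphi(z\mid\Pi w)\,dw\,dz.
\end{align}
Given $z$, the vector $w$ is Gaussian with mean $U^\top z$ and a covariance that does not depend on $z$. So the inner integral is a fixed centered Gaussian density evaluated at $z-U\Pi U^\top z$. Integrating over $z$ gives
\begin{align}\notag
1+\chi^2=E_\Pi\frac1{\det(I-U\Pi U^\top)}.
\end{align}
The determinant is positive because $\|U\Pi U^\top\|\leq\rho:=K/(K+\sigma^2)<1$.

Entrywise, $0\leq U\Pi U^\top\leq\rho A$. For $m>\ell$, H\"older's inequality for Schatten norms gives $\tr A^m\leq\sum_k\nu_k^m\leq16f^2+M2^{-\ell}\leq16f^2+1$. Finally, $\sum_m\rho^m/m=\log(1+K/\sigma^2)\leq\ell$. Therefore
\begin{align}\notag
-\log\det(I-U\Pi U^\top)\leq\sum_{m\geq1}\frac{\rho^m\tr A^m}{m}\leq G+\ell(16f^2+1)=\Phi+\ell.
\end{align}
\done

To bound $Ee^\Phi$, we need the mean of $\Phi$ and its sensitivity to transpositions. For a function $F$ of the permutations, define
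\begin{align}\notag
V(F)=\sum_i\frac1{d_i}\sum_{\{j,j'\}\subset R_i}\left(F-F^{i,j,j'}\right)_+^2,
\end{align}
where $F^{i,j,j'}$ is the value of $F$ after $\pi_i(j)$ and $\pi_i(j')$ are exchanged.

\subsection{The Large Singular Values}

\begin{lemma}\label{lem_f}
$Ef^2\leq3K/D_0$ and $V(f^2)\leq16f^2/D_0$.
\end{lemma}

\Proof{Lemma~\ref{lem_f}} The quantity $f=f(A)$ is the Frobenius distance from $A$ to the operator norm ball of radius $1/4$. It is convex and 1-Lipschitz in the Frobenius norm.

The matrix $EP_i$ is the orthogonal projection onto the indicator vector of $R_i$. So $EA$ is positive semidefinite with norm at most $1$, and $\|EA\|_F^2\leq\tr EA\leq K/D_0$.

Write $Z=A-EA=\sum_iZ_i$, where $Z_i=D^{-1/2}(P_i-EP_i)D^{-1/2}$. The matrix $P_i-EP_i$ is supported on $R_i\times R_i$ and has norm at most $1$. Hence $\|Z_i\|\leq1/D_0$, and both $\sum_iZ_iZ_i^\top$ and $\sum_iZ_i^\top Z_i$ are at most $I/D_0$.

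The matrix Bernstein inequality \cite[Theorem 1.6]{Tropp} applies to independent centered $M\times M$ summands of norm at most $b$ whose two variance sums have norm at most $v$. It states that $\Prob(\|Z\|\geq\tau)\leq2M\exp\left(-\tau^2/(2v+2b\tau/3)\right)$. This gives $\Prob(\|Z\|>1/4)\leq2Me^{-D_0/35}$. Since $f(A)\leq\|EA\|_F+f(Z)$ and $\|Z\|\leq2$,
\begin{align}\notag
Ef^2\leq2K/D_0+16M^2e^{-D_0/35}\leq3K/D_0.
\end{align}

Next let $\Gamma$ be a subgradient of $f$ at $A$, so that $\|\Gamma\|_F\leq1$. Put $\tilde\Gamma_{jk}=\Gamma_{jk}/\sqrt{D_jD_k}$. By convexity,
\begin{align}\notag
f-f^{i,j,j'}\leq\tilde\Gamma_{j,\pi_i(j)}+\tilde\Gamma_{j',\pi_i(j')}-\tilde\Gamma_{j,\pi_i(j')}-\tilde\Gamma_{j',\pi_i(j)}.
\end{align}
For fixed $i$, each entry of $\tilde\Gamma$ appears in at most $d_i$ of these inequalities. A pair $(j,k)$ lies in at most $D_j$ of the sets $R_i\times R_i$. Therefore
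\begin{align}\notag
V(f)\leq4\sum_i\sum_{j,k\in R_i}\tilde\Gamma_{jk}^2\leq\frac4{D_0}.
\end{align}
The claim follows from $V(f^2)\leq4f^2V(f)$. \done

\subsection{The Short Closed Walks}

\begin{lemma}\label{lem_G}
$EG\leq208\,\ell K/D_0$ and $V(G)\leq16\,\ell\,\Phi/D_0$.
\end{lemma}

\Proof{Lemma~\ref{lem_G}} For each $i$ and $j\in R_i$, draw an arc of color $i$ from $j$ to $\pi_i(j)$. Consider the walk that follows a uniformly chosen outgoing arc. Its transition matrix is $Q=D^{-1/2}AD^{1/2}$, and the measure $(D_j)$ is stationary. Put
\begin{align}\notag
g_j=\sum_{m=0}^\ell(Q^m)_{jj}=\sum_{m=0}^\ell(A^m)_{jj}.
\end{align}
Then $g_j-1\leq\ell$ and $G\leq\sum_j(g_j-1)\leq\ell G$.

\medskip\noindent\emph{A bound on $g_j$.} Let $W=I-(1-1/\ell)A$, and let $W_s\succeq I/\ell$ be its symmetric part. For a vector $v$ and $u=W^{-1}v$, we have
\begin{align}\notag
u^\top W_su=v^\top u\leq(v^\top W_s^{-1}v)^{1/2}(u^\top W_su)^{1/2}.
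\end{align}
Hence $v^\top W^{-1}v\leq v^\top W_s^{-1}v$.

Let $h_j$ be the diagonal entries of the spectral projection of $(A+A^\top)/2$ for the eigenvalues above $1/2$. Every nonzero $v$ in its range has $\|Av\|>\|v\|/2$, so $\sum_jh_j\leq16f^2$. Since $A$ has nonnegative entries and $(1-1/\ell)^\ell\geq1/4$,
\begin{align}\label{eqn_green}
g_j\leq4(W^{-1})_{jj}\leq4(W_s^{-1})_{jj}\leq8+4\ell h_j.
\end{align}

\medskip\noindent\emph{The sensitivity.} Write $G$ as a sum over closed walks. A walk of length $m$ has weight $1/m$ times the product of its step probabilities. Let $G_e$ be the total weight of the walks that use the arc $e$. An exchange removes two arcs $e,e'$ and leaves the weights of the surviving walks unchanged. It therefore lowers $G$ by at most $G_e+G_{e'}$, which gives $V(G)\leq2\sum_eG_e^2$.

Suppose $e$ goes from $j$ to $k$. Summing over the $m$ possible positions of $e$ in a walk,
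\begin{align}\notag
G_e\leq\frac1{D_j}\sum_{m=1}^\ell(Q^{m-1})_{kj}.
\end{align}
The right side is at most $g_j/D_0$, by the Markov property at the first visit to $j$. Its sum over the arcs leaving $j$ is $g_j-1$. With (\ref{eqn_green}), this gives
\begin{align}\notag
V(G)\leq\frac2{D_0}\sum_jg_j(g_j-1)\leq\frac2{D_0}\left(8\ell G+64\ell^2f^2\right)\leq\frac{16\,\ell\,\Phi}{D_0}.
\end{align}

\medskip\noindent\emph{The mean.} Let $q_j$ be the probability that the walk from $j$ returns to $j$ within $\ell$ steps. By the Markov property and (\ref{eqn_green}), $g_j-1\leq q_jg_j\leq8q_j+4\ell h_j$. Thus
\begin{align}\label{eqn_Gmean}
G\leq8\sum_jq_j+64\,\ell f^2.
\end{align}

To bound $E\sum_jq_j$, reveal the permutations along the walk, as in~\cite{BS}. The first return to $j$ must use an arc that has not been traversed before. Suppose step $m$ takes a new arc of color $i$, and $c<d_i$ arcs of that color have already been revealed. Its endpoint is uniform on $d_i-c$ rows. So it equals $j$ with probability at most $1/(d_i-c)\leq(1+c)/d_i$. Here $c$ is at most the number of earlier steps of color $i$.

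Let $\Prob_j$ refer to the walk started at $j$. For fixed permutations, stationarity gives the first bound below. The second follows for $m'<m$ because each step picks color $i$ with conditional probability at most $1/D_0$:
\begin{align}\notag
\sum_j\Prob_j(\text{step $m$ has color $i$})\leq\frac{d_i}{D_0},\qquad
\sum_j\Prob_j(\text{steps $m'$, $m$ have color $i$})\leq\frac{d_i}{D_0^2}.
\end{align}
Summing over $m\leq\ell$ and over the colors,
\begin{align}\notag
E\sum_jq_j\leq\ell\sum_i\frac1{d_i}\left(\frac{d_i}{D_0}+\frac{\ell d_i}{D_0^2}\right)\leq\frac{2\ell K}{D_0}.
\end{align}
By (\ref{eqn_Gmean}) and Lemma~\ref{lem_f}, $EG\leq(16+192)\,\ell K/D_0$. \done

\subsection{The Information Bound}

We use the modified logarithmic Sobolev inequality for random transpositions~\cite{GQ,BT}. It states that there is an absolute constant $c_0$ such that, for a uniform permutation of $n$ points and every positive function $F$,
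\begin{align}\label{eqn_mlsi}
\Ent F\leq\frac{c_0}n\sum_\tau E\left[(F-F^\tau)(\log F-\log F^\tau)\right].
\end{align}
Here $\Ent F=E(F\log F)-EF\log EF$, the sum is over all transpositions $\tau$, and $F^\tau(\pi)=F(\pi\tau)$.

\Proof{Theorem~\ref{thm_dense}} Lemmas~\ref{lem_f} and~\ref{lem_G} give
\begin{align}\notag
E\Phi\leq\frac{256\,\ell K}{D_0}=\frac{512\,\ell}{\gamma},\qquad
V(\Phi)\leq2V(G)+2(16\ell)^2V(f^2)\leq\frac{544\,\ell}{D_0}\,\Phi.
\end{align}

We now follow the standard entropy argument for self-bounding functions~\cite{BLM}. Entropy is subadditive over the independent $\pi_i$. Apply (\ref{eqn_mlsi}) to each of them, and use $(e^u-e^v)(u-v)\leq e^u(u-v)^2$ for $u\geq v$. For $\theta>0$ and $C_0$ large, we obtain
\begin{align}\notag
\Ent e^{\theta\Phi}\leq2c_0\theta^2E\left[V(\Phi)e^{\theta\Phi}\right]\leq\frac{\theta^2}2E\left[\Phi e^{\theta\Phi}\right].
\end{align}
With $\Lambda(\theta)=\log Ee^{\theta\Phi}$, this says $(\Lambda(\theta)/\theta)'\leq\Lambda'(\theta)/2$. Integrating over $(0,1]$ gives $\Lambda(1)\leq2E\Phi$. By Lemma~\ref{lem_det},
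\begin{align}\notag
I_{\mathbf{r}}\leq\ell+1024\,\ell/\gamma\qquad\text{whenever }\min_jD_j\geq D_0.
\end{align}

By the Chernoff bound, the remaining masks have probability at most $Me^{-\gamma K/8}$. For every mask, the Gaussian channel bound gives $I_{\mathbf{r}}\leq\frac M2\log(1+K/\sigma^2)\leq M\ell$. So these masks contribute at most $M^2\ell e^{-\gamma K/8}\leq1$ to $I(\mathbf{y};\cC\mid\mathbf{r})$.

Together with (\ref{eqn_split}), Lemma~\ref{lem_mask} and $\log(M+1)\leq\ell$, this proves the first inequality in (\ref{eqn_info}). The second holds because $\ell/\gamma\leq K/C_0$ and $K\geq C_0$. Finally, $|\cX_a|\geq2^K$, so Fano's inequality bounds the probability of success by $(K/10+\log2)/(K\log2)\leq1/5$. \done

\section{Conclusion}

Li and Zhang used a very sparse design to make decoding fast. When only marginals are available, sparsity also decides whether decoding is possible. At density $1/K$, one scan for ties recovers the signal with the optimal order of energy, provided $N\geq K^{1+c}$. At densities much larger than $K^{-1}\log K$, no decoder succeeds with polynomial resources.

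Our energy bounds differ by a factor $(\log N/\log(N/K))^3$, which is unbounded when $N=K^{1+o(1)}$. We have also not determined the leading constants in the energy and density thresholds.

\begin{thebibliography}{99}\small

\bibitem{BH} Z. Bai and T. Hsing. The broken sample problem. \emph{Probab. Theory Related Fields}, 2005.

\bibitem{Bloom} B. Bloom. Space/time trade-offs in hash coding with allowable errors. \emph{Commun. ACM}, 1970.

\bibitem{BT} S. Bobkov and P. Tetali. Modified logarithmic Sobolev inequalities in discrete settings. \emph{J. Theoret. Probab.}, 2006.

\bibitem{BLM} S. Boucheron, G. Lugosi and P. Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.

\bibitem{BS} A. Broder and E. Shamir. On the second eigenvalue of random regular graphs. \emph{FOCS}, 1987.

\bibitem{CRT} E. Cand\`es, J. Romberg and T. Tao. Robust uncertainty principles: exact signal reconstruction from highly incomplete frequency information. \emph{IEEE Trans. Inform. Theory}, 2006.

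\bibitem{Donoho} D. Donoho. Compressed sensing. \emph{IEEE Trans. Inform. Theory}, 2006.

\bibitem{Emiya} V. Emiya, A. Bonnefoy, L. Daudet and R. Gribonval. Compressed sensing with unknown sensor permutation. \emph{ICASSP}, 2014.

\bibitem{GQ} F. Gao and J. Quastel. Exponential decay of entropy in the random transposition and Bernoulli--Laplace models. \emph{Ann. Appl. Probab.}, 2003.

\bibitem{GWX} S. Gong, Y. Wu and J. Xu. The broken-sample problem revisited II: Detecting hidden linear dependencies. arXiv:2611.29186.

\bibitem{HR} G. H. Hardy and S. Ramanujan. Asymptotic formulae in combinatory analysis. \emph{Proc. London Math. Soc.}, 1918.

\bibitem{HSRT} R. Heckel, I. Shomorony, K. Ramchandran and D. Tse. Fundamental limits of DNA storage systems. \emph{ISIT}, 2017.

\bibitem{HSS} D. Hsu, K. Shi and X. Sun. Linear regression without correspondence. arXiv:1705.07048.

\bibitem{JWX} S. Jiao, Y. Wu and J. Xu. The broken sample problem revisited: Proof of a conjecture by Bai--Hsing and high-dimensional extensions. arXiv:2503.14619.

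\bibitem{LZ} P. Li and C.-H. Zhang. Compressed sensing with very sparse Gaussian random projections. arXiv:1408.2504.

\bibitem{LM} M. Luby and M. Mitzenmacher. Verification-based decoding for packet-based low-density parity-check codes. \emph{IEEE Trans. Inform. Theory}, 2005.

\bibitem{LWX} L. Lufkin, Y. Wu and J. Xu. Sharp information-theoretic thresholds for shuffled linear regression. arXiv:2402.09693.

\bibitem{PWC} A. Pananjady, M. Wainwright and T. Courtade. Linear regression with an unknown permutation: Statistical and computational limits. arXiv:1608.02902.

\bibitem{SBB} S. Sarvotham, D. Baron and R. Baraniuk. Sudocodes: fast measurement and reconstruction of sparse signals. \emph{ISIT}, 2006.

\bibitem{Tropp} J. Tropp. User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.}, 2012.

\bibitem{UHV} J. Unnikrishnan, S. Haghighatshoar and M. Vetterli. Unlabeled sensing with random linear measurements. arXiv:1512.00115.

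\bibitem{Wainwright} M. Wainwright. Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (Lasso). \emph{IEEE Trans. Inform. Theory}, 2009.

\bibitem{ZL} H. Zhang and P. Li. Sparse recovery with shuffled labels: Statistical limits and practical estimators. arXiv:2303.11233.

\end{thebibliography}

\end{document}
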